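\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,hyperref}

\newcommand{\kh}{\widehat{k}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\PP}[1]{\textnormal{Pr}\!\left\{{#1}\right\}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Watch, poll, swap: the communication cost of keeping Benjamini-Hochberg up to date on a sensor network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a sensor network must communicate to maintain the Benjamini-Hochberg (BH) discoveries while $N$ anytime-valid $p$-values decrease. We assume a fixed connected graph, reliable transmissions heard by all neighbors, enough time to finish communicating between updates, and data independent of the protocol's coins. With one hypothesis per agent, we find the exact minimax number of times at which the network must communicate although BH discovers nothing new. For deterministic protocols it is $N(N-1)/2$, which an event-driven form of the quantized QuTE algorithm attains. For randomized protocols it is, in expectation, $(N+1)\sum_{s\le N}1/s-2N\sim N\log N$, which we attain with a new algorithm whose output always equals that of BH. Both lower bounds extend to any protocol that has the same false discovery rate guarantee and reports a discovery whenever BH does. Our algorithm uses $O(\gamma N\log N)$ short transmissions in expectation, where $\gamma$ is the connected domination number, compared with order $\gamma N^2$ for QuTE in the worst case. On every graph with $2\le n\le N/2$ agents and no common clock, this is optimal within a factor $O(\log N\log n)$ for the worst placement of the hypotheses.
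\end{abstract}

\section{Introduction}

Control of the false discovery rate (FDR) under communication constraints has been studied for two decades, beginning with distributed versions of the Benjamini-Hochberg (BH) procedure~\cite{BH} for sensors that share a broadcast channel~\cite{ES,RV}. Later work has treated general graphs~\cite{qute}, quantization~\cite{Xiang}, sampled distribution functions~\cite{PX1}, and greedy aggregation~\cite{PX2,P26}. Nearly all of it concerns one batch of $p$-values. Here we study the cost of keeping the discoveries current as evidence accumulates.

The question arises from the last two sections of the paper of Ramdas, Chen, Wainwright and Jordan~\cite{qute}, which introduced the Query-Test-Exchange (QuTE) algorithm. One section observes that BH depends on each $p$-value only through an integer rank. The other feeds QuTE with anytime-valid $p$-values, which decrease over time. Quantization keeps each message short, but each of $N$ ranks can change $N$ times, so there may be order $N^2$ updates to circulate. How many of them can be suppressed without delaying a single discovery?

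For concreteness, think of battery-powered sensors whose radios stay quiet until something happens. A sensor whose $p$-value has just moved would like to say nothing. However, BH is a step-up rule, and one small move can turn no discoveries into $N$ of them. A sensor may keep quiet only if it knows that the outcome cannot have changed, or that somebody else will speak if it has.

We prove that deterministic protocols cannot escape this difficulty. With one hypothesis per agent, they can be forced to communicate at $N(N-1)/2$ times at which nothing is discovered, exactly as many as if they forwarded every change. Randomization reduces the expected number to about $N\log N$, with no error and no approximation, and we prove that the value we obtain is optimal for every $N$. We also bound the number of individual transmissions from above and below in terms of connected dominating sets. For agents without a common clock, these bounds agree up to logarithmic factors on every graph, for the worst placement of at least twice as many hypotheses as agents.

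The algorithm is short. Each undiscovered hypothesis watches a different BH critical value and stays silent while its $p$-value is above it. When it reaches that value, it trades places with a uniformly chosen hypothesis that watches a smaller value but could watch this one. If there is no such hypothesis, then BH has just made new discoveries.

The closest earlier work outside statistics is on distributed monitoring~\cite{CMY,EK}. Thresholds that license silence are known there as filters; M\"acker et al.~\cite{MMM} use them to track the $k$ largest values, and our polling routine adapts their doubling of response probabilities. Davis et al.~\cite{DEI} minimize communication with an allocator that is notified only when its allocation becomes infeasible. Our assignments can be viewed as schedules of unit jobs with deadlines. Bender et al.~\cite{Bender} maintain such schedules cheaply when there is constant-factor spare capacity, whereas ours have none. Harmonic sums arise from uniform random choices just as they do for task systems and paging~\cite{BLS,Fiat}. To our knowledge, the new elements are the monitoring problem itself, the handling of all $N$ thresholds at once by swaps that preserve uniformity, and the lower bounds. We know of no earlier subquadratic protocol for this problem.

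Section~\ref{sec:back} gives the model. Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:ext} considers protocols that need not agree with BH. Proofs are in the appendices.

\section{Background and problem setup}\label{sec:back}

Let $G$ be a connected graph on $n\ge2$ agents. There are $N$ hypotheses, each held by one agent, and each agent holds at least one. A set of agents \emph{dominates} its members and their neighbors. We write $\gamma$ for the smallest size of a connected set that dominates all agents. Let $h_s=\sum_{j=1}^s1/j$, and put
\[
L_N=\sum_{s=1}^N(h_s-1)=(N+1)h_N-2N .
\]

\subsection{The BH procedure on a stream}

Fix $\alpha\in(0,1)$. Hypothesis $i$ has a nonincreasing sequence of $p$-values $P_{i,t}$, with $P_{i,0}>\alpha$. It is \emph{anytime-valid} if $\PP{\inf_tP_{i,t}\le u}\le u$ for all $u\in[0,1]$ when the hypothesis is null. Following~\cite{qute}, define its rank
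\[
r_i(t)=\min\big\{\max\{\lceil NP_{i,t}/\alpha\rceil,1\},\,N+1\big\}.
\]
We truncate at $N+1$, rather than at $N$ as in~\cite{qute}, so that $p$-values above $\alpha$ can be recognized. Suppressing $t$, let
\[
C(s)=|\{i:r_i\le s\}|,\qquad \kh=\max\{s\in\{0,\dots,N\}:C(s)\ge s\}.
\]
BH rejects the hypotheses with $r_i\le\kh$. By maximality $C(\kh)=\kh$, and the \emph{slack} $c_s=s-C(s)$ is at least one for $\kh<s\le N$. The FDR, which is the expected fraction of discoveries that are null, is at most $\alpha$ at any fixed time at which the $p$-values are independent or positively dependent in the sense of~\cite{BY}.

A \emph{stream} is a finite, coordinatewise nonincreasing sequence of rank vectors starting from $(N+1,\dots,N+1)$. Streams are arbitrary, but do not depend on the coins of the protocol. Protocols take ranks as input unless stated otherwise. Access to the $p$-values would not affect our lower bounds: give each $p$-value a fixed, uniformly random relative position within the interval of its current rank, and regard that position as a coin.

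\subsection{Communication protocol}

Agents know $G$ and the placement of the hypotheses. Each time step is followed by a \emph{session} of finitely many synchronous rounds. At its start, the agents whose ranks have changed are awake. In each round an awake agent may make one \emph{transmission}, which all its neighbors receive without error and which wakes them for the next round. An agent may go back to sleep, and the session ends when all have done so. A sleeping agent does not transmit, and changes neither its state nor its decisions. Thus agents can count rounds while awake, but have no common clock showing $t$. A setup session is allowed at time $0$. In the lower bounds, messages may be arbitrarily long and the agents may share coins.

An \emph{alarm} occurs at time $t\ge1$ if anything is transmitted in its session. The alarm is \emph{idle} if the BH rejection set does not grow at time $t$; at most $N$ alarms are not idle. We measure the number $W$ of idle alarms and the total number $T$ of transmissions. Listening and elapsed rounds are free.

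A protocol \emph{tracks BH} if its discoveries after every session are those of BH. Our lower bounds need much less.

\begin{definition}
A protocol makes a \emph{mistake} at time $t$ if, after that session, exactly one of its rejection set and the BH rejection set is empty. It is \emph{$\delta$-reliable} if, on every stream, the probability that it ever makes a mistake is at most $\delta$.
\end{definition}

\subsection{The cost of quantized QuTE}\label{sec:base}

As a baseline, consider an event-driven form of quantized QuTE. Only changes in the ranks of undiscovered hypotheses are sent, they are relayed to every agent, and every agent runs BH. This protocol tracks BH. The nonnegative quantity $\sum_{s>\kh}(c_s-1)$ starts at $N(N-1)/2$, never increases, and decreases at each idle alarm. Hence $W\le N(N-1)/2$.

The streams in Appendix~\ref{app:exact} have exactly this many changes and no discoveries. The agents that send a change to everyone form a connected dominating set, so $T\ge\gamma N(N-1)/2$ on these streams. Since no stream has more than $N^2$ changes, the worst-case cost with optimal relaying is $\Theta(\gamma N^2)$.

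\section{The Watch-Poll-Swap algorithm}\label{sec:algo}

Suppose that BH has made $k$ discoveries. Call the integers $k+1,\dots,N$ \emph{posts}. A \emph{roster} is a bijection $\sigma$ from the undiscovered hypotheses to the posts such that
\[
r_i>\sigma(i)\quad\text{for every undiscovered } i.
\]
While these inequalities hold, the holders of posts $s,\dots,N$ all have rank above $s$. Hence $C(s)<s$ for every $s>k$, and BH has nothing new to report. Each inequality can be checked by a single agent.

Fix a smallest connected dominating set, called the \emph{backbone}, and a \emph{root} in it. At time $0$ we have $k=0$, and the root announces a uniformly random permutation $\sigma$. The Watch-Poll-Swap (WPS) algorithm then proceeds as follows.
\begin{itemize}
\item \textbf{Watch}: Post $\sigma(i)$ is \emph{breached} when $r_i\le\sigma(i)$. An agent reports each breach to the root, and otherwise initiates no communication.
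\item \textbf{Poll}: The root takes the highest breached post $s$, held by $i$, say. It draws an undiscovered hypothesis $j$ uniformly from the set $\{j:\sigma(j)<s<r_j\}$ of \emph{candidates}. If there is no candidate, it announces $k=s$. The holders of all posts up to $s$ are then rejected, those posts are abolished, and the session ends.
\item \textbf{Swap}: Otherwise $i$ and $j$ exchange posts. If $i$ breaches its new post, it reports again. Polling continues until no post is breached.
\end{itemize}
The root does not know the current ranks. Appendix~\ref{app:upper} shows how it can nevertheless draw $j$ with $O(\gamma)$ transmissions on average.

\begin{theorem}\label{thm:upper}
For every connected graph, placement of hypotheses and stream, WPS tracks BH with probability one. Its messages have $O(\log N)$ bits, and, including the cost of setup,
\[
\EE{W}\le L_N\qquad\text{and}\qquad\EE{T}\le10\,\gamma Nh_N .
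\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its main point is that the roster after each session is exactly uniform among all rosters for the current ranks, including the changes that nobody has reported. The coins affect only the cost, so WPS inherits every statistical guarantee of BH.

\section{Lower bounds}\label{sec:lower}

Neither the baseline among deterministic protocols, nor WPS among randomized ones, can be improved in its worst-case number of idle alarms.

\begin{theorem}\label{thm:exact}
Suppose that each agent holds one hypothesis. On every graph:
\begin{itemize}
\item[(a)] every deterministic $0$-reliable protocol has $W\ge N(N-1)/2$ on some stream;
\item[(b)] every $\delta$-reliable protocol has $\EE{W}\ge(1-\delta)L_N-\delta$ on some stream.
\end{itemize}
Hence the minimax expected number of idle alarms for tracking BH is exactly $N(N-1)/2$ without randomization, and exactly $L_N$ with it.
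\end{theorem}

Appendix~\ref{app:exact} contains the proof, which remains valid if the agents have a common clock.

\subsection{Dependence on graph topology}

The graph enters when we count transmissions. For a set $I$ of hypotheses, let $\gamma_{1/2}(I)$ be the smallest size of a connected set such that the agents it dominates hold more than half of $I$.

\begin{theorem}\label{thm:graph}
Let $I$ be a nonempty set of hypotheses of which no agent holds more than half. In the model of Section~\ref{sec:back}, with no common clock, every $\frac16$-reliable protocol satisfies
\[
\EE{T}\ge\frac{|I|\,\gamma_{1/2}(I)}{96}
\]
on some stream on which BH makes no discovery.
\end{theorem}

A protocol might hope to consult a large part of the graph only at the moment of a discovery. The proof, in Appendix~\ref{app:graph}, rules this out by reordering the updates. An agent that has heard from only part of the network cannot tell that its own update is the decisive one.

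\begin{corollary}\label{cor}
For every connected graph on $n\ge2$ agents and every $N\ge2n$, there is a placement of the hypotheses for which every $\frac16$-reliable protocol without a common clock has
\[
\EE{T}\ge\frac{\gamma N}{768\log_2(2n)}
\]
on some stream.
\end{corollary}

This is also proved in Appendix~\ref{app:graph}. With one hypothesis per agent, our results give the following worst-case costs for tracking BH.
\begin{itemize}
\item On a clique or a star, $\gamma=1$. The optimal number of transmissions is $\Theta(N^2)$ for deterministic protocols and $\Theta(N\log N)$ for randomized ones.
\item If the maximum degree is $\Delta$, then $\gamma_{1/2}\ge N/(2\Delta+2)$ for the set of all hypotheses, so $\Omega(N^2/\Delta)$ transmissions are needed. On grids and other graphs of bounded degree, the optimum lies between $\Omega(N^2)$ and $O(N^2\log N)$, while the baseline costs $\Theta(N^3)$.
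\item A graph of minimum degree $d$ has a dominating set of size at most $N(1+\log(d+1))/(d+1)$~\cite{AS}, which can be made connected by at most tripling it. Hence WPS is optimal within a factor $O(\log^2N)$ whenever $\Delta=O(d)$.
\end{itemize}

\noindent\textbf{Remark:} We do not close these logarithmic gaps. Moreover, for a prescribed placement on a very irregular graph, the bounds of Theorems~\ref{thm:upper} and~\ref{thm:graph} can differ by a polynomial factor.

\section{An illustrative example}\label{sec:ex}

Let four hypotheses $w,x,y,z$, all of rank $5$, hold posts $4,3,2,1$ respectively. Suppose that $x$ and $y$ fall to rank $4$ and $z$ falls to rank $2$. No post is breached, so nothing is sent. Next $x$ falls to rank $3$. The only candidate for post $3$ is $y$, so $x$ moves to post $2$. Finally $x$ falls to rank $2$. There is now no candidate, and $x$ and $z$ are rejected, although $z$ never initiated a message.

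The table gives the minimax numbers of idle alarms for the three network sizes used in the experiments of~\cite{qute}.
\begin{center}
\begin{tabular}{lrrr}
\hline
$N$ & 54 & 256 & 1000\\
\hline
Deterministic, $N(N-1)/2$ & 1{,}431 & 32{,}640 & 499{,}500\\
Randomized, $L_N$ (rounded) & 144 & 1{,}062 & 5{,}493\\
\hline
\end{tabular}
\end{center}

\section{Some extensions}\label{sec:ext}

\paragraph{Other procedures with FDR control.}
One might try to save communication by tracking a different procedure that is at least as powerful as BH. The lower bounds still apply.

\begin{proposition}\label{prop:fdr}
Suppose that on every stream a protocol almost surely reports at least one discovery whenever BH at level $\alpha$ does. Suppose also that its FDR at each fixed time is at most $\alpha$ for all independent anytime-valid $p$-values. Then it is $0$-reliable.
\end{proposition}

See Appendix~\ref{app:fdr} for the proof.

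\paragraph{Approximate tracking.}
One might instead accept a small loss of power. Let agents read their $p$-values, and call a protocol an \emph{$\epsilon$-tracker} if its rejection set always contains that of BH at level $\alpha/(1+\epsilon)$ and is contained in that of BH at level $\alpha$. Randomization improves the dependence on $\epsilon$ exponentially.

\begin{proposition}\label{prop:eps}
Suppose that each agent holds one hypothesis and that $1/N\le\epsilon\le1/100$. The minimax expected number of alarms of an $\epsilon$-tracker is $\Theta(N/\epsilon)$ without randomization and $\Theta(N\log(1/\epsilon))$ with it. The implied constants are absolute.
\end{proposition}

This is proved in Appendix~\ref{app:eps}.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider one time step, in which the ranks change from $r$ to $r'\le r$. Let $k\le k'$ be the corresponding values of $\kh$, and let $c_s\ge c'_s$ be the slacks.

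\begin{lemma}\label{lem:unif}
If the session starts with a uniformly random roster for $r$, then it ends with the BH discoveries for $r'$ and a uniformly random roster for $r'$. Swaps arise only from polls at posts $s>k'$. Each such post is polled at most once, and this happens with probability $1-c'_s/c_s$.
\end{lemma}

\noindent\emph{Proof.} A swap at $s$ changes only the holders of $s$ and of one lower post. We may therefore view the session as inspecting the posts $N,N-1,\dots$ in turn.

Let $A=\{i:r_i>k\}$. For $k'\le s\le N$, let $\Sigma_s$ be the set of bijections from $A$ to $\{k+1,\dots,N\}$ in which the holder $i$ of each post $u$ satisfies
\[
r'_i>u\quad\text{if }u>s,\qquad\qquad r_i>u\quad\text{if }u\le s .
\]
The set of hypotheses eligible for post $u$ grows as $u$ decreases. Its size is $N-u+c'_u$ in the first case and $N-u+c_u$ in the second. Filling the posts from the top, we find
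\begin{equation}\label{eq:count}
|\Sigma_s|=\prod_{u>s}c'_u\prod_{k<u\le s}c_u .
\end{equation}
We claim that $\sigma$ is uniform on $\Sigma_s$ once the posts above $s$ have been inspected. For $s=N$ this is the hypothesis of the lemma.

Assume the claim for some $s>k'$. We have $\Sigma_{s-1}\subseteq\Sigma_s$, and post $s$ is breached exactly when $\sigma\notin\Sigma_{s-1}$. By~\eqref{eq:count}, this has probability $1-c'_s/c_s$. In that case, of the $N-s+c'_s$ hypotheses with $r'_j>s$, exactly $N-s$ hold posts above $s$, and none holds $s$. So there are $c'_s\ge1$ candidates. Each possible swap leads into $\Sigma_{s-1}$, because the outgoing holder has $r_i>s$ and receives a lower post.

Conversely, fix $\sigma'\in\Sigma_{s-1}$. There are $c_s-c'_s$ hypotheses with $r'_i\le s<r_i$, and in $\sigma'$ they all hold posts below $s$. Exchanging one of them with the holder of $s$ gives an element of $\Sigma_s\setminus\Sigma_{s-1}$ from which $\sigma'$ is reached with probability $1/c'_s$. No other element of that set leads to $\sigma'$. The probability of obtaining $\sigma'$ is thus
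\[
\frac1{|\Sigma_s|}\Big(1+\frac{c_s-c'_s}{c'_s}\Big)=\frac1{|\Sigma_{s-1}|},
\]
which proves the claim.

When all posts above $k'$ have been inspected, their holders are precisely the $N-k'$ hypotheses with $r'_i>k'$, and they form a roster for $r'$. This roster is uniform, since each roster for $r'$ has $\prod_{k<u\le k'}c_u$ extensions in $\Sigma_{k'}$. If $k'=k$, the session is over. If $k'>k$, then post $k'$ is breached and has no candidate, so the root announces $k'$ and the correct hypotheses are rejected. \hfill$\square$

\medskip
By induction on time, WPS tracks BH and its roster is always uniform. For $c_s\ge c'_s\ge1$,
\begin{equation}\label{eq:harm}
1-c'_s/c_s\le h_{c_s}-h_{c'_s}.
\end{equation}
The slack at $s$ starts at $s$, and is at least one while $s>\kh$. Summing~\eqref{eq:harm} over time bounds the expected number of swaps at $s$ by $h_s-1$. Every idle alarm includes a swap, so $\EE{W}\le L_N$. At most $N$ polls find no candidate, so the expected number of polls is at most $L_N+N\le Nh_N$.

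It remains to count transmissions. Fix a spanning tree of the backbone. Assign every other agent to an adjacent backbone agent, its \emph{head}; backbone agents are their own heads. An announcement by the root, or a report to it, costs at most $\gamma$ transmissions. Reports are queued and forwarded along the tree, and before each poll the root waits $N\gamma$ rounds so that all of them arrive.

\begin{lemma}
A poll can be carried out with messages of $O(\log N)$ bits and at most $6\gamma$ transmissions in expectation, conditionally on the past.
\end{lemma}

\noindent\emph{Proof.} The root announces $s$. Each agent then knows which of its hypotheses are candidates, and, knowing the tree, the agents can agree on a starting round. Let $\ell=\lceil\log_2N\rceil$. Each candidate independently draws $X\in\{0,\dots,\ell\}$ with $\PP{X\ge j}=2^{-j}$. For $j=\ell,\ell-1,\dots,0$ in turn, the candidates with $X=j$ identify themselves to their heads. As soon as a head has a reply, it tells its group to stop. An agent with several simultaneous replies sends their number and a uniformly chosen one of them.

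In a group with $m\ge1$ candidates, the expected number of replies is
\[
m2^{-\ell}+\sum_{j=1}^{\ell}m2^{-j}(1-2^{-j})^{m-1}\le1+2\int_0^1m(1-x)^{m-1}dx=3,
\]
where we compared the $j$th term with the integral over $[2^{-j-1},2^{-j}]$. Finally, each backbone agent sends its parent the largest $X$ in its subtree, the number of candidates attaining it, and a uniform one among them, or else the fact that there are none. Ties are merged by choosing in proportion to the counts. The root obtains a uniform maximizer of $X$, which by symmetry is a uniform candidate. The four stages cost at most $\gamma$, $3\gamma$, $\gamma$ and $\gamma$ in expectation. \hfill$\square$

\medskip
Announcing the outcome of a poll costs a further $\gamma$. The holder of a breached post is not a candidate for any higher post. Each report is therefore followed, in the same session, by a poll at its post or by the rejection of its hypothesis, and there are at most $N$ more reports than polls. Setup costs at most $\gamma N$. Altogether $\EE{T}\le8\gamma Nh_N+2\gamma N\le10\gamma Nh_N$.

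\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We first define the \emph{staircase streams} on a set $I$ of $m$ hypotheses. Hypotheses outside $I$ keep rank $N+1$. If $m<N$, those in $I$ begin by falling to rank $m+1$. There follow phases $s=m,m-1,\dots,2$. At the start of phase $s$, there are $s$ \emph{live} hypotheses of rank $s+1$, and the other members of $I$ have ranks $s+2,\dots,m+1$, one each. During the phase, $s-1$ of the live hypotheses \emph{drop} to rank $s$, one per time step. They are the live hypotheses of the next phase.

Throughout, $C(u)<u$ for $1\le u\le N$, so BH makes no discovery and all alarms are idle. However, if all $s$ live hypotheses were to drop in phase $s$, then $C(s)=s$ and BH would reject them. In the \emph{random staircase}, each drop is chosen uniformly among the live hypotheses that have not yet dropped.

Now let $I$ contain all hypotheses, and fix the coins of the protocol. Consider a moment at which no mistake has been made and $c\ge2$ live hypotheses have not yet dropped. Call one of these \emph{armed} if its dropping alone at the next step would cause a transmission or a discovery. If none is armed, let all $c$ drop at once. Each agent holds only one hypothesis, so by induction on rounds it sees exactly what it sees in one of the $c$ single drops, namely its own input and silence. Nothing is transmitted and nothing is discovered, which is a mistake. Hence:
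\begin{equation}\label{eq:armed}
\text{if the simultaneous drop causes no mistake, then some hypothesis is armed.}
\end{equation}

For (a), construct the staircase by always dropping an armed hypothesis. A discovery would be a mistake, so all $\sum_{s=2}^N(s-1)=N(N-1)/2$ steps are idle alarms.

For (b), use the random staircase, and condition on its history up to a moment with $c$ hypotheses remaining. This history followed by the simultaneous drop is a fixed stream, so with probability at least $1-\delta$ the protocol makes no mistake on it. On that event some hypothesis is armed, by~\eqref{eq:armed}. The actual next drop is uniform and independent of the coins. With probability at least $(1-\delta)/c$, it therefore causes an idle alarm or the first mistake. Summing over all steps,
\[
\EE{W}+\delta\ge(1-\delta)\sum_{s=2}^N\sum_{c=2}^s\frac1c=(1-\delta)L_N .
\]
Some staircase has expected cost at least this average. The matching upper bounds are in Section~\ref{sec:base} and Theorem~\ref{thm:upper}.

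\section{Proofs of Theorem~\ref{thm:graph} and Corollary~\ref{cor}}\label{app:graph}

Put $m=|I|$, $g=\gamma_{1/2}(I)$ and $b=\lceil g/4\rceil$, so that $4(b-1)<g$. Run the random staircase on $I$, and consider a phase $s\ge3m/4$. Fix the coins and the earlier phases, and suppose that no discovery is being reported when the phase begins.

For an ordering $\pi$ of the live hypotheses, let all $s$ of them drop one at a time in that order. This is one step more than the staircase takes. Call a session \emph{loud} if it has at least $b$ transmissions or if a discovery is reported at its end. Call $\pi$ \emph{good} if its last session is its first loud session, and the first $s-1$ sessions have fewer than $b$ transmissions in total.

\begin{lemma}\label{lem:shuffle}
At most two thirds of the orderings are good.
\end{lemma}

\noindent\emph{Proof.} The \emph{origin} of a session is the agent at which the drop occurs. Order the transmissions of a session by round and then by sender, and call the first $b-1$ of them (all, if there are fewer) \emph{counted}. The \emph{footprint} of the session consists of its origin, the senders of its counted transmissions, and their neighbors. Only the origin is awake at first, so these senders, if there are any, form a connected set containing the origin.

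Suppose that the same drop occurs in another state of the network that agrees with the original state on the footprint. Up to and including the round of the $b$th transmission, or throughout if there is none, all awake agents lie in the footprint. Induction on rounds gives two facts:
\begin{itemize}
\item[(i)] a session with fewer than $b$ transmissions is reproduced exactly, and affects no agent outside its footprint;
\item[(ii)] in any other session, the first $b$ transmissions are reproduced.
\end{itemize}

Let $\pi$ be good, with last element $z$. Link two of its $s$ sessions when their footprints meet. Let $K$ be the set of live hypotheses whose sessions lie in the same connected component as that of $z$.

We first show that $|K|\le m/2$. If the component has no counted transmission, then all its footprints equal one single agent, and the claim follows from the assumption on $I$. Otherwise, consider its sessions that have counted transmissions. They remain connected when the single-agent footprints are removed, and their footprints cover those removed. Since $\pi$ is good, there are at most $2(b-1)$ counted transmissions, and so at most $2(b-1)$ such sessions. Take the senders of these transmissions, and for each link in a spanning tree of these sessions add one agent common to the two footprints. The result is a connected set of at most $4(b-1)<g$ agents. It dominates the holder of every member of $K$, so $|K|\le m/2$ by the definition of $g$.

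Next, let $[\pi]$ be the set of orderings that agree with $\pi$ on the order within $K$ and on the order within its complement. The footprints belonging to $K$ are disjoint from the other footprints. Fix $\pi'\in[\pi]$. By (i) and induction, each session preceding that of $z$ in $\pi'$ finds its footprint in the same state as in $\pi$, and is reproduced. The session of $z$ also finds its footprint in the same state. By (i) or (ii) it is again loud, and so it is the first loud session of $\pi'$.

Consequently, $\pi'$ is good exactly when it ends with $z$. As $z$ is last within $K$, this holds for a fraction $|K|/s\le2/3$ of $[\pi]$. Moreover, a good $\pi'\in[\pi]$ has the same footprints as $\pi$, so $[\pi']=[\pi]$.

Finally, suppose that $\pi_1,\pi_2$ are good and that $\pi'\in[\pi_1]\cap[\pi_2]$. Both $\pi_1$ and $\pi_2$ end with the hypothesis whose session is the first loud one in $\pi'$. Moving this hypothesis to the end of $\pi'$ gives a good ordering in both classes, whence $[\pi_1]=[\pi_2]$. The good orderings are thus covered by disjoint classes, and make up at most two thirds of each. \hfill$\square$

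\medskip
Now let the coins, the earlier phases and $\pi$ be random. With probability at least $5/6$, there is no mistake during the earlier phases or the $s$ drops. On that event, a discovery is reported after the last drop and not before. Then either $\pi$ is good or the first $s-1$ sessions contain at least $b$ transmissions. By Lemma~\ref{lem:shuffle}, the latter has probability at least $5/6-2/3=1/6$. These $s-1$ sessions are distributed as phase $s$ of the random staircase. There are at least $m/4$ phases with $s\ge3m/4$, so $\EE{T}\ge(m/4)(b/6)\ge mg/96$. This proves Theorem~\ref{thm:graph}.

\medskip
For the corollary, let $g(U)$ be the smallest size of a connected set that dominates more than half of a nonempty set $U$ of agents, and let $g^*=\max_Ug(U)$. Taking for $U$ two agents whose distance is the diameter $D$ shows that $g^*\ge D-1$. By repeatedly dominating more than half of the agents not yet dominated, we dominate all agents with at most $\log_2(2n)$ connected sets of size at most $g^*$. Each can be joined to the first by adding at most $D-1$ agents. Hence $\gamma\le2g^*\log_2(2n)$.

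Choose $U$ with $g(U)=g^*$. We may take $|U|\ge2$, since singletons have $g(U)=1$. Give every agent one hypothesis, give each member of $U$ a further $\lfloor(N-n)/|U|\rfloor\ge1$, and place the remainder arbitrarily. Let $I$ consist of these further hypotheses, which are spread equally over $U$. Then $|I|\ge(N-n)/2\ge N/4$ and $\gamma_{1/2}(I)=g^*$, and Theorem~\ref{thm:graph} gives the stated bound.

\section{Proof of Proposition~\ref{prop:fdr}}\label{app:fdr}

Fix a stream of length $t\ge1$ that ends with $\kh=0$. We must show that the protocol almost surely reports no discovery at its end.

Let all hypotheses be null, and let $U_{i,u}$ and $\xi_i$ be independent uniform variables on $[0,1]$. For $1\le u\le t$, let $r_i(u)$ be the rank of $\max\{U_{i,u},\dots,U_{i,t}\}$. Let $P_{i,u}$ lie at relative position $\xi_i$ in the interval of $p$-values of rank $r_i(u)$, and keep it constant after time $t$. These sequences are independent and nonincreasing, and $P_{i,t}$ is uniform, so they are anytime-valid. Every stream of length $t$ has positive probability.

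As all hypotheses are null, the FDR at time $t$ is the probability of a discovery. For independent uniform $p$-values, BH makes a discovery with probability exactly $\alpha$~\cite{Simes}, and the protocol then makes one too. A discovery with positive probability on our fixed stream would therefore raise its FDR above $\alpha$.

\section{Proof of Proposition~\ref{prop:eps}}\label{app:eps}

\paragraph{Upper bounds.}
Round $NP_{i,t}/\alpha$ up to the nearest $(1+\epsilon)^j$ with integer $j\ge0$ before computing the rank. The new rank lies between the ranks at levels $\alpha$ and $\alpha/(1+\epsilon)$, so tracking BH on the new ranks gives an $\epsilon$-tracker. Below, $C$, $c_s$ and $\kh$ refer to these ranks. Apart from $N+1$, they lie in $Q=\{\lceil(1+\epsilon)^j\rceil:j\ge0\}$. We may ignore the at most $N$ steps at which $\kh$ increases.

Every other alarm of the baseline decreases a slack $c_q$ with $q\in Q$ and leaves it positive. There are at most $\sum_{q\in Q,\,q\le N}(q-1)=O(N/\epsilon)$ such alarms.

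For WPS, let $q<q+m$ be consecutive elements of $Q$. Then $m\le q$ and $m\ge\max\{1,\epsilon q-2\}\ge\epsilon q/3$. A post $s\in[q,q+m)$ has $C(s)=C(q)$. If $q\le\kh<s$, then $C(s)=\kh$, so by Lemma~\ref{lem:unif} no swap occurs at $s$ in a step that leaves $\kh$ unchanged. If $q>\kh$, then $c_s\ge s-q+1$. By~\eqref{eq:harm}, the expected number of swaps at these posts, in the steps under consideration, is at most
\[
\sum_{s=q}^{q+m-1}(h_s-h_{s-q+1})\le\log\binom{q+m-1}{m}\le m\log\big(e(1+3/\epsilon)\big).
\]
The intervals with $q\le N$ have total length at most $2N$, which gives $O(N\log(1/\epsilon))$.

\paragraph{Lower bounds.}
Let $m=\lceil\epsilon N\rceil\le2\epsilon N$. Represent a rank $r\le N$ by the $p$-value $\alpha r/N$, and rank $N+1$ by $1$. Use phases $s=N,N-2m,N-4m,\dots$ for as long as $s\ge N/2$; there are at least $N/(4m)$ of them. Phase $s$ starts with $s$ live hypotheses of rank $s+1$. All but $2m$ of them drop, one at a time, to rank $\rho=s-2m+1$, and those that drop are live in the next phase. BH at level $\alpha$ makes no discovery, so neither does the tracker.

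Before each drop, at least $m$ of the remaining live hypotheses are almost surely armed, in the sense of Appendix~\ref{app:exact}. Otherwise all the unarmed ones could drop at once, causing neither a transmission nor a discovery. We would then have $C(\rho)\ge s-m+1=\rho+m\ge(1+\epsilon)\rho$, so BH at level $\alpha/(1+\epsilon)$ would make a discovery, a contradiction.

Against a deterministic tracker, always drop an armed hypothesis. This gives $s-2m=\Omega(N)$ alarms per phase, and $\Omega(N/\epsilon)$ in all. Against a randomized tracker, drop in uniformly random order. The expected number of alarms per phase is at least
\[
\sum_{c=2m+1}^s\frac mc\ge m\log\frac{N}{6m}\ge m\log\frac1{12\epsilon},
\]
and summing over the phases gives $\Omega(N\log(1/\epsilon))$.

\end{document}
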